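# Limits of One-Shot Sketched Ridge Regression: Optimization Perspective, Statistical Perspective, and Partial Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gittens, and Mahoney showed that the two standard sketches for ridge regression have opposite weaknesses. The error of the classical sketch scales with the unexplained part of the responses, and that of the Hessian sketch with the explained part. We determine how far any one-shot method can improve on both. The method may read all of $y$ and $X^Ty$, take $k$ arbitrary linear measurements of the $n\times d$ matrix $X$ and $q$ arbitrary linear measurements of $X^TX$, and apply any estimator.

For least squares with $n$ large, the minimax relative error is asymptotically
$$\frac{R^2p}{s-R^2p},\qquad\text{where } s=k/d \text{ exceeds } p\approx\sqrt{d^2-2q}.$$
For $s<p$, no method beats the zero vector in the worst case. The proof shows that general linear sketches degenerate to row sketches on suitable inputs. It also shows that the classical sketch with a random orthonormal matrix is exactly minimax among all oblivious linear sketches of $[X,y]$ and all estimators.

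For $q=0$ and $s\gg d$, we also find the optimal error of ridge regression and the minimax statistical risk, with their leading constants. A deflated Hessian sketch attains these bounds.

**Keywords:** Randomized Linear Algebra, Linear Sketches, Ridge Regression, Minimax Lower Bounds

## 1 Introduction

Regression on a tall data matrix is a basic application of sketching. Given features $X\in\mathbb R^{n\times d}$ and responses $Y\in\mathbb R^{n\times m}$, matrix ridge regression (MRR) minimizes
$$f(W)=\tfrac1n\|XW-Y\|_F^2+\gamma\|W\|_F^2 .$$
Its solution is $W^\star=H^{-1}X^TY$, where $H=X^TX+n\gamma I$. Least squares regression (LSR) is the case $m=1$, $\gamma=0$.

Wang, Gittens, and Mahoney (2018) compared two ways of using a sketching matrix $S\in\mathbb R^{n\times s}$, the **classical sketch** and the **Hessian sketch**:
$$W^{\rm c}=(X^TSS^TX+n\gamma I)^{-1}X^TSS^TY,\qquad W^{\rm h}=(X^TSS^TX+n\gamma I)^{-1}X^TY .$$
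Their guarantees can be written in terms of
$$\beta=\frac{\|X\|_2^2}{\|X\|_2^2+n\gamma},\qquad r=1-\frac{f(W^\star)}{f(0)}\in[0,\beta].$$
For LSR, $r$ is the uncentered coefficient of determination $R^2$. With $s=\tilde O(d/\epsilon)$, the objective gap is at most $\epsilon\beta(1-r)f(0)$ for $W^{\rm c}$ and $\epsilon\beta^2rf(0)$ for $W^{\rm h}$. Statistically, the first method inflates the variance by $n/s$, while the second incurs extra bias.

These results leave open whether one of the two losses must always occur. A method could use $S^TY$ and $X^TY$ together. It could choose its sketch after seeing $Y$, sketch entries rather than rows, or compute part of the Hessian exactly. We therefore ask: *what is the smallest error of any method that measures the data once?*

### 1.1 Main Results and Contributions

Table 1 compares the two guarantees with the optimum.

*Table 1: Errors in units of $\epsilon$. The first two columns follow from Wang et al. (2018), with $s=\tilde O(d/\epsilon)$. In the last column, $\epsilon=d/s$ and the leading constant is sharp for $1\ll d\ll s\ll n$.*

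| | Classical Sketch | Hessian Sketch | Optimal (Theorems 4, 5) |
|---|---|---|---|
| gap$/f(0)$ | $\beta(1-r)$ | $\beta^2r$ | $\beta r(\beta-r)$ |
| gap$/f(W^\star)$, worst $r$ | $\beta$ | $\beta^3/(1-\beta)$ | $\beta(1-\sqrt{1-\beta})^2$ |

From the **optimization perspective**, Theorems 1–5 show the following.

- General linear measurements of $[X,y]$ are no better than row sketches for LSR. The minimax relative error is known exactly for every $n$, $d$, and number of measurements.
- When $n\gg s>d$, exact knowledge of $y$ and $X^Ty$ improves this error from about $d/(s-d)$ to about $rd/(s-rd)$, and no further.
- Any $q$ linear measurements of the Hessian can at best replace $d$ by about $\sqrt{d^2-2q}$. Measuring whole columns is optimal. For $s\gg d$, knowing half of the Hessian gains only a factor of $\sqrt2$.
- A deflated Hessian sketch satisfies a bound of the form in the last column of Table 1, which is never larger than either of the other two.

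From the **statistical perspective**, Theorem 6 shows that the best one-shot method multiplies the full-data risk by $1+\varrho(n/s-1)$, where $\varrho$ is the fraction of the response energy due to the signal. Moving error between bias and variance cannot avoid this factor.

The lower bounds also apply to **model averaging**, with $s$ replaced by the total sketch size.

### 1.2 Prior Work

The closest lower bound is that of Epperly and Webber (2026). They computed the expected error of the classical LSR sketch with a random orthonormal $S$, and proved that no other oblivious $S$ does better with the same estimator. Sridhar et al. (2020) allowed any estimator but fixed a Gaussian $S$, and obtained the lower bound $d/s$; see also Bartan and Pilanci (2023). Theorem 1 removes both restrictions, as well as the restriction to row sketches. Clarkson and Woodruff (2009) proved space lower bounds for streaming regression, up to constants. Pilanci and Wainwright (2016) proved a statistical lower bound for estimators based on $(S^TX,S^Ty)$.

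None of these bounds gives the estimator $X^Ty$, so none covers the Hessian sketch. We know of no earlier minimax bound for the model studied here.

On the algorithmic side, Ahfock et al. (2021) showed that the classical and debiased Hessian estimators for LSR are uncorrelated under a Gaussian sketch, and proposed combining them. With the best weight, their formulas give a gap of about $r(1-r)f(0)d/s$ for $s\gg d$. That case of our upper bound is therefore theirs. Homrighausen and McDonald (2020) studied such combinations with a ridge penalty. Treating one subspace exactly and sketching its complement is a familiar device, used for example by Meyer et al. (2021).

Our proofs borrow three ideas. Diffuse priors give exact minimax risks in regression, as in Mourtada (2022). Degenerating a space of polynomials to its leading terms is standard in commutative algebra, and our count of quadratic forms is a case of the restriction theorem of Green (1989). Lemma 11 is a Bayesian Cramér–Rao argument, a method that Sridhar et al. applied to sketching.

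### 1.3 Paper Organization

Section 2 defines the model, and Section 3 states the results. Section 4 presents the structural results behind them, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

We assume that $d\ge2$, $n\ge d+2$, $X$ has full column rank, and $Y\ne0$. When $m=1$ we write $y$ and $w$. The orthogonal projector onto a subspace $\mathcal S$ is $P_{\mathcal S}$. We use
$$f(W)-f(W^\star)=\tfrac1n\|H^{1/2}(W-W^\star)\|_F^2,\qquad \mathrm{err}(w)=\frac{f(w)-f(w^\star)}{f(w^\star)},$$
and assume $f(w^\star)>0$ whenever $\mathrm{err}$ appears.

**Definition.** A *one-shot algorithm with budget $(k,q)$* reads $y$, $\gamma$, and a random seed. It then chooses linear maps $\mathcal L$ and $\mathcal Q$ with values in $\mathbb R^k$ and $\mathbb R^q$, and receives
$$X^Ty,\qquad \mathcal L(X),\qquad \mathcal Q(X^TX).$$
Its output $\hat w$ is any measurable function of what it has read and received.

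Both $W^{\rm c}$ and $W^{\rm h}$ have budget $(sd,0)$ when $S$ is drawn independently of $X$. This includes Gaussian projection, the subsampled randomized Hadamard transform (SRHT), CountSketch, and uniform sampling. The one-shot lower bounds extend to $m>1$ by padding $y$ with zero columns.

For integers $1\le p\le s<N$, define
$$K=D\,\frac{\chi^2_p}{\chi^2_{s-p+1}},\qquad D\sim\mathrm{Beta}\Big(\frac{N-s}2,\frac{s-p}2\Big),\tag{1}$$
where the three variables are independent and $D=1$ if $s=p$. For $s<p$, set $K=\infty$. The mean of $K$ is infinite if $s\le p+1$, and otherwise equals
$$\kappa=\frac{p\,(N-s)}{(N-p)(s-p-1)}.$$
Finally, let
$$\psi(r,K)=\frac{rK}{1+(1-r)K},\qquad \psi(r,\infty)=\frac r{1-r}.$$
This function is increasing in both arguments, concave in $K$, and convex in $1/K$. Note that $\psi(r,\infty)=\mathrm{err}(0)$.

We use two facts about a standard Gaussian $j\times i$ matrix $G$ with $j\ge i$.

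- **(G1)** With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt i+t$ of $\sqrt j$ (Vershynin, 2012, Corollary 5.35).
- **(G2)** If $i\ge 2$, $j\ge i+4$, and $t\ge1$, then $\mathbb P\{\|G^\dagger\|_2\ge et\sqrt j/(j-i+1)\}\le t^{-(j-i+1)}$ (Halko et al., 2011, Proposition 10.4).

## 3 Main Results

### 3.1 Sketched LSR: Optimization Perspective

In this subsection $\gamma=0$ and $m=1$. We begin with methods that see only a linear sketch of the data, without separate access to $y$ or $X^Ty$.

**Theorem 1 (All Linear Sketches).** *Consider all random linear maps $\mathcal L:\mathbb R^{n\times(d+1)}\to\mathbb R^k$ drawn independently of the data, and all estimators based on $\mathcal L$ and $\mathcal L([X,y])$. Let $s=\lfloor k/(d+1)\rfloor<n$. If $s\ge d+2$, then*
$$\inf_{\mathcal L,\hat w}\ \sup_{X,y}\ \mathbb E\,\mathrm{err}(\hat w)=\frac{d\,(n-s)}{(n-d)(s-d-1)},$$
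*and the classical sketch with a uniformly random orthonormal $S$ attains the infimum. If $s\le d+1$, the infimum is infinite.*

We turn to one-shot algorithms. Given a budget $(k,q)$, let $\ell$ be the largest integer in $[0,d]$ with $\ell d-\binom\ell2\le q$. This is the number of columns of a symmetric matrix that $q$ measurements can reveal. Put
$$s=\lfloor k/d\rfloor,\qquad p=d-1-\ell,\qquad N=n-1-\ell,$$
and assume $p\ge1$ and $s<N$. Then $p$ is within $2$ of $\sqrt{d(d+1)-2q}$. Define $K$ and $\kappa$ with these parameters.

**Theorem 2 (Lower Bound).** *Assume $q=0$ or $n>k+d$. Fix a one-shot algorithm with budget $(k,q)$, a vector $y\neq0$, and numbers $r_0\in(0,1)$ and $\eta>0$. There is an $X$ with $|r-r_0|\le\eta$ such that*
$$\mathbb E\,\mathrm{err}(\hat w)\ \ge\ \mathbb E\,\psi(r_0,K)-\eta .$$

In particular, when $s<p$, the zero vector is minimax.

To match the bound, measure the first $\ell$ columns of $X^TX$. Also measure $S^TX$, where $S$ spans a uniformly random $s$-dimensional subspace $\mathcal S$. Let $\mathcal T$ be the span of $y$ and the first $\ell$ columns of $X$, and let $\mathcal S'=P_{\mathcal T^\perp}\mathcal S$. Output
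$$\hat w=\big(X^TP_{\mathcal T}X+c\,X^TP_{\mathcal S'}X\big)^{-1}X^Ty,\qquad c=(1+\kappa)\frac{N-p}{s-p}.\tag{2}$$
The algorithm knows the inner products of the vectors spanning $\mathcal T+\mathcal S$ with each other and with every column of $X$. Since $P_{\mathcal S'}=P_{\mathcal T+\mathcal S}-P_{\mathcal T}$, it can evaluate (2). It does not need to know $r$.

**Theorem 3 (Matching Upper Bound).** *Let $p<s<N$ and $\delta=\frac1p+\frac1{s-p}+\frac1{N-s}\le\frac1{20}$. For every $X$ and $y$, the estimator (2) satisfies*
$$\mathbb E\,\mathrm{err}(\hat w)\le(1+C\delta)\,\psi(r,\kappa),$$
*where $C$ is an absolute constant. Moreover, $\mathbb E\,\psi(r,K)\ge(1-2\delta)\,\psi(r,\kappa)$.*

Thus the minimax relative error near each value of $r$ is $(1+O(\delta))\psi(r,\kappa)$. This includes the regime where $s$ is proportional to $d$. For $n\gg s$ we have $\psi(r,\kappa)\approx rp/(s-rp)$, the formula in the abstract.

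### 3.2 Sketched MRR: Optimization Perspective

Let $P=YY^\dagger$ and $Z=(I-P)X$. The **deflated sketch** is
$$W^{\rm d}=\big(X^TPX+Z^TSS^TZ+n\gamma I\big)^{-1}X^TY .$$
It can be computed from $S^TX$, $S^TY$, $X^TY$, and $Y^TY$. For $m\le d$, this takes $O(sd^2+nmd)$ time beyond forming the two sketches, the same order as the Hessian sketch.

**Theorem 4 (Deflated Sketch).** *Let $U\in\mathbb R^{n\times d}$ have orthonormal columns whose span contains the range of $Z$, and let $B=ZW^\star$.*

*(a) If $\|U^TSS^TU-I\|_2\le\frac12$ and $\|U^T(SS^T-I)B\|_F^2\le\epsilon\|B\|_F^2$, then*
$$f(W^{\rm d})-f(W^\star)\le4\epsilon\,\beta r(\beta-r)f(0).$$

*(b) There is an absolute constant $C$ such that Gaussian projection with $s\ge Cd$ gives*
$$\mathbb Ef(W^{\rm d})-f(W^\star)\le\big(1+C\sqrt{d/s}\big)\frac{d+1}s\,\beta r(\beta-r)f(0).$$

The hypotheses of (a) hold with probability $0.9$ for Gaussian projection and SRHT with $s=\tilde O(d/\epsilon)$, and for CountSketch with $s=O(d^2+d/\epsilon)$ (Wang et al., 2018, Section 6.1).

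**Theorem 5 (Lower Bound).** *Fix $0<r_0<\beta_0\le1$ and $\eta>0$. Let $\gamma>0$ be arbitrary if $\beta_0<1$, and let $\gamma=0$ otherwise. There is $C=C(r_0,\beta_0,\eta)$ such that the following holds whenever $Cd\le s\le n/C$. Every one-shot algorithm with budget $(sd,0)$ has an input with $|\beta-\beta_0|\le\eta$ and $|r-r_0|\le\eta$ on which*
$$\mathbb Ef(\hat w)-f(w^\star)\ge(1-\eta)\frac{(d-1)^2}{ds}\,\beta_0r_0(\beta_0-r_0)f(0).$$

The maximum of $r(\beta-r)/(1-r)$ is $(1-\sqrt{1-\beta})^2$, which gives the last entry of Table 1. The hard inputs of Theorem 2 are ill-conditioned, but those of Theorem 5 have condition number close to one.

### 3.3 Sketched Regression: Statistical Perspective

Let $y=Xw_0+\varepsilon$, where $\varepsilon$ has i.i.d. centered Gaussian entries of variance at most $\xi^2$. The risk is $\frac1n\mathbb E\|X\hat w-Xw_0\|_2^2$, with the expectation over the noise and the seed. Ordinary least squares has risk at most $\xi^2d/n$.

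**Theorem 6 (Minimax Risk).** *Fix $\tau,\xi>0$ and put $\varrho=\tau^2/(\tau^2+\xi^2)$. Let $d\to\infty$, $d/s\to0$, and $n-s\to\infty$. Over all such models with $\|Xw_0\|_2^2\le n\tau^2$, the minimax risk of one-shot algorithms with budget $(sd,0)$ is*
$$(1+o(1))\,\frac{\xi^2d}n\Big[1+\varrho\Big(\frac ns-1\Big)\Big].$$
*It is attained by (2) with $\ell=0$.*

The lower bound includes the classical and Hessian sketches with any regularization parameter, even one tuned from the observations.

### 3.4 Model Averaging

Suppose $S_1,\dots,S_g\in\mathbb R^{n\times s}$ are drawn independently of $X$, with any joint distribution. Any rule for combining the resulting solutions is a one-shot algorithm with budget $(gsd,0)$. Hence Theorems 2 and 5, and the lower bound of Theorem 6, apply with $gs$ in place of $s$.

So, while $gs\ll n$, neither correlating the sketches nor changing the aggregation rule improves on the rate $d/(gs)$. A risk within a constant factor of $\xi^2d/n$ requires $gs$ to be of order $\varrho n$ or larger.

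## 4 Sketch of Proof

Theorems 1 and 2 follow from Theorem 10, which rests on Lemmas 7–9. Theorem 3 uses Lemma 7. Theorem 4 is proved directly. The lower bounds in Theorems 5 and 6 use Lemma 11.

### 4.1 Properties of Sketches

The first lemma explains the variable $K$. Its mean was computed by Epperly and Webber (2026), but we need the joint law below.

**Lemma 7 (Random Subspace).** *Let $\mathcal U\subset\mathbb R^N$ have dimension $p$, and let $u\perp\mathcal U$ be a unit vector. Let $\mathcal S$ be uniformly random of dimension $s$, where $p\le s<N$. Almost surely $\|P_{\mathcal S}(u-x)\|_2^2$ has a unique minimizer $\hat x\in\mathcal U$. The pair consisting of $\|\hat x\|_2^2$ and the minimum value has the law of $(K,1-D)$. Given $D$, the law of $\hat x$ is symmetric about zero.*

The second lemma counts the measurements that involve a matrix $Z$ only through $Zv$ or $Z^TZv$.

**Lemma 8 (Dimension Count).** *Let $\mathcal M\subset\mathbb R^{N_0\times d_0}$ be a subspace, and let $\mathcal N$ be a subspace of symmetric $d_0\times d_0$ matrices. Define*
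$$\mathcal A(v)=\{a:av^T\in\mathcal M\},\qquad \mathcal C(v)=\{c:cv^T+vc^T\in\mathcal N\}.$$
*For $v$ outside a proper algebraic cone, their dimensions are constants $s_0$ and $\ell_0$ satisfying*
$$s_0d_0\le\dim\mathcal M,\qquad \ell_0d_0-\tbinom{\ell_0}2\le\dim\mathcal N .$$

### 4.2 Lower Bounds: Optimization Perspective

We choose a random $v$ and make $Z$ very large in every direction except $v$. A measurement that touches the large part then reveals almost nothing about $Zv$, so only the measurements counted in Lemma 8 remain useful. Since the algorithm has infinite precision, this step needs the following lemma.

**Lemma 9 (Semicontinuity).** *Let $\omega$ be a random vector with a density, and let $A(\omega)$ be an integrable, almost surely positive definite matrix. For a statistic $F$, put*
$$\mathcal B(F)=\inf_a\ \mathbb E\big[a(F(\omega))^TA(\omega)\,a(F(\omega))\big],$$
*where $a$ ranges over measurable maps with last coordinate $1$. Let $F_t$ be polynomial maps of bounded degree whose coefficients converge to those of $F$. If the derivative of $F$ is surjective at some point, then $\liminf_t\mathcal B(F_t)\ge\mathcal B(F)$.*

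Theorems 1 and 2 are two cases of the next statement. Write $\sigma(Z)$ for the distance from the last column of $Z$ to the span of the others.

**Theorem 10 (Structural Lower Bound).** *Let $N_0\ge d_0$. An algorithm takes $k$ linear measurements of $Z\in\mathbb R^{N_0\times d_0}$ and $q$ of $Z^TZ$, chosen independently of $Z$. It outputs $x\in\mathbb R^{d_0}$ with last coordinate $\alpha$. Assume $q=0$ or $N_0\ge k+d_0$.*

*Let $\ell\le d_0$ be maximal with $\ell d_0-\binom\ell2\le q$. Define $K$ with $s=\lfloor k/d_0\rfloor$, $p=d_0-1-\ell\ge1$, and $N=N_0-\ell>s$. Let $\mathcal I\subset(0,\infty)$ be a compact interval of positive length. Suprema below are over full-rank $Z$ with $\sigma=\sigma(Z)\in\mathcal I$.*

*(a) If $\alpha=1$ always, then $\sup_Z\mathbb E\|Zx\|_2^2/\sigma^2\ge1+\mathbb EK$.*

*(b) In general,*
$$\sup_Z\ \mathbb E\,\frac{(\alpha-1)^2+\|Zx\|_2^2}{\sigma^2/(1+\sigma^2)}\ \ge\ 1+\min_{\sigma\in\mathcal I}\mathbb E\,\psi\Big(\frac1{1+\sigma^2},K\Big).$$

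### 4.3 Lower Bounds: Ridge Penalty and Statistical Perspective

When $\beta<1$ is fixed, we cannot make $X$ large. We instead hide the solution in a small perturbation of the feature covariance that leaves the mean of $X^Ty$ unchanged.

Fix $\beta_0\in(0,1]$ and $\varrho\in(0,1)$, and put $\gamma=1/\beta_0-1$. Let $y,u\in\mathbb R^n$ and $G\in\mathbb R^{n\times(d-1)}$ be standard Gaussian. Let $\theta=(\theta_1,\theta_2)$ be centered Gaussian with covariance $\nu I_{2(d-1)}$. All four are independent. Set
$$X=\big[\,G+u\theta_1^T+y\theta_2^T,\ \ \sqrt{1-\varrho}\,u+\sqrt\varrho\,y\,\big].\tag{3}$$
Here $\theta_1$ is the hidden perturbation, and $\theta_2$ accounts for the statistical error that remains in $X^Ty$.

Given $\theta$, the rows of $[X,y]$ are i.i.d. centered Gaussian. Let $w_\theta$ minimize $\mathbb E[f(w)\mid\theta]$. For a fixed $\eta\in(0,1/10]$, let $\mathcal E$ be the event that $\|\theta\|_2\le\eta$ and that $\frac1n[X,y]^T[X,y]$ is within $\eta$ of its mean given $\theta$ in spectral norm.

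**Lemma 11 (Gaussian Family).** *Let $s\le n$, $d/s\to0$, and $\nu=(s/d)^{1/4}/s$. Put $a_1=-\beta_0^2\sqrt{\varrho(1-\varrho)}$ and $a_2=\beta_0(1-\beta_0\varrho)$. Uniformly over one-shot algorithms with budget $(sd,0)$,*
$$\mathbb E\big[\|\hat w-w_\theta\|_2^2\,\mathbf 1_{\mathcal E}\big]\ge(1-o(1))\Big(a_1^2\frac{(d-1)^2}{ds}+a_2^2\frac{d-1}n\Big).$$

## 5 Conclusions

The classical and Hessian sketches can be improved simultaneously, to a gap of about $\frac ds\beta r(\beta-r)f(0)$. No one-shot method with the same number of measurements does better. For LSR we also obtained the optimum for sketch sizes proportional to $d$, together with the value of partial information about the Hessian.

The lower bounds require the measurements to be chosen without looking at $X$. They do not cover leverage score sampling or iterative methods, and the iterative Hessian sketch shows that some such restriction is necessary. We have not determined the value of Hessian measurements when $\beta<1$, or the sharp ridge constant when $s$ is proportional to $d$.

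## Appendix A. Properties of Sketches: Proofs

### A.1 Proof of Lemma 7

Represent $\mathcal S^\perp$ as the range of a standard Gaussian $N\times(N-s)$ matrix, with blocks $G_1$ and $G_2$ along $\mathcal U$ and $\mathcal U^\perp$. Then
$$\|P_{\mathcal S}(u-x)\|_2^2=\min_c\ \|x+G_1c\|_2^2+\|u-G_2c\|_2^2 .$$
Hence $\hat x=-G_1G_2^\dagger u$, which is centered Gaussian given $G_2$.

In the polar decomposition $G_2=QM^{1/2}$, the frame $Q$ is uniform and independent of the Wishart matrix $M$. Put $h=Q^Tu$ and $D=\|h\|_2^2$. Then $D$ has the law in (1), and the minimum value is $1-D$. By the Schur complement property of Wishart matrices,
$$\|G_2^\dagger u\|_2^2=h^TM^{-1}h=D/\chi^2_{s-p+1},$$
with the denominator independent of $h$. Multiplication by $G_1$ contributes the independent factor $\chi_p^2$. ∎

### A.2 Proof of Lemma 8

Each space is the kernel of a matrix depending linearly on $v$. Its dimension is therefore constant outside a proper algebraic cone.

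Draw independent standard Gaussian vectors $v_1,\dots,v_{d_0}$. They form a basis almost surely, so the subspaces $\mathcal A(v_j)v_j^T$ of $\mathcal M$ form a direct sum. This proves the first inequality.

For the second, let $\mathcal N_j$ consist of the matrices in $\mathcal N$ whose quadratic form vanishes on $\{v_1,\dots,v_j\}^\perp$. These spaces increase with $j$. If $c\in\mathcal C(v_j)$, then $cv_j^T+v_jc^T\in\mathcal N_j$. Its quadratic form is $2(c^Tx)(v_j^Tx)$, so it lies in $\mathcal N_{j-1}$ only if $c\in\mathrm{span}(v_1,\dots,v_{j-1})$.

That span is uniformly random and independent of $\mathcal C(v_j)$. Hence, almost surely,
$$\dim\mathcal N_j-\dim\mathcal N_{j-1}\ge\min\{\ell_0,\ d_0-j+1\}.$$
The right-hand sides sum to $\ell_0d_0-\binom{\ell_0}2$. ∎

## Appendix B. Sketched LSR from the Optimization Perspective: Proofs

### B.1 Proof of Lemma 9

The derivative of $F$ is surjective almost everywhere, and the same holds for $F_t$ with $t$ large. These maps therefore send measures with densities to measures with densities.

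We first show that, for integrable $h$, the image of $h(\omega)d\omega$ under $F_t$ converges in total variation to its image under $F$. This is a standard fact; see Alexandrova et al. (1999). Taking images is a contraction in total variation. By approximation and a partition of unity, we may thus assume that $h$ is continuous and supported in a small ball around a regular point of $F$.

Choose a linear map $L$ such that $(F,L)$ has invertible derivative at that point. On a small enough ball, $(F,L)$ and all $(F_t,L)$ with $t$ large are diffeomorphisms onto their images, with converging inverses and Jacobians. By change of variables, the image densities converge boundedly on a bounded set, hence in $L^1$. Integrating out the $L$ coordinates proves the claim.

Let $A_t(o)$ be the density of the matrix-valued measure $\mathbb E[A(\omega)\mathbf 1\{F_t\in do\}]$, and define $A_\infty$ likewise from $F$. By the claim, $A_t\to A_\infty$ in $L^1$.

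Let $\mu(A)$ be the infimum of $a^TAa$ over vectors with last coordinate $1$. Then $\mathcal B(F_t)\ge\int\mu(A_t)$ and $\mathcal B(F)=\int\mu(A_\infty)$. For almost every $o$, the matrix $A_\infty(o)$ is zero or positive definite. The function $\mu$ is nonnegative on semidefinite matrices and continuous at definite ones. Fatou's lemma along almost everywhere convergent subsequences finishes the proof. ∎

### B.2 Proof of Theorem 10

**The prior.** Let $Z_1\in\mathbb R^{N_0\times(d_0-1)}$ be standard Gaussian, with range $\mathcal U$. Given $Z_1$, draw independently a standard Gaussian vector $\phi_0\in\mathcal U$, a uniform unit vector $u\in\mathcal U^\perp$, and $\sigma$ uniform on $\mathcal I$. Put
$$\phi=\sqrt\nu\,\phi_0,\qquad z=\phi+\sigma u,\qquad\omega=[Z_1,z].$$
The matrix $\omega$ has a density and almost surely has full column rank.

Independently draw a standard Gaussian $v'\in\mathbb R^{d_0-1}$. Let $v=(v',1)$ and $E=[I,-v']$, and let $e$ be the last coordinate vector. Then $Ev=0$ and $e^Tv=1$. The input is
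$$Z=tZ_1E+ze^T,$$
and $\sigma(Z)=\sigma$. With $x'=tEx$, we have $Zx=Z_1x'+\alpha z$.

Fix the algorithm's seed and $v$. We will bound the expected loss over $\omega$ from below as $t\to\infty$ and then $\nu\to\infty$. Two applications of Fatou's lemma then give the same bound after averaging over the seed and $v$. A supremum is at least an average, so this suffices.

**Degeneration of the measurements.** Let $\mathcal M$ and $\mathcal N$ be the spans of the matrices defining the two kinds of measurement. Since $p\ge1$, the space $\mathcal N$ is proper. For almost every $v$, Lemma 8 gives
$$\dim\mathcal A(v)\le s,\qquad\dim\mathcal C(v)\le\ell,$$
and also $vv^T\notin\mathcal N$.

For $A\in\mathcal M$ and $B\in\mathcal N$,
$$\begin{aligned}\langle A,Z\rangle&=t\langle AE^T,Z_1\rangle+z^TAe,\\ \langle B,Z^TZ\rangle&=t^2\langle EBE^T,Z_1^TZ_1\rangle+2t\,z^TZ_1EBe+(e^TBe)\|z\|_2^2 .\end{aligned}$$
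We have $AE^T=0$ exactly when $A=av^T$, and then $Ae=a$. We have $EBE^T=0$ exactly when $B=cv^T+vc^T$, and then $EBe=Ec$. The map $c\mapsto Ec$ is injective on $\mathcal C(v)$, because $vv^T\notin\mathcal N$.

Choose bases of these two kernels and extend them to bases of $\mathcal M$ and $\mathcal N$. Divide each basis measurement by its leading power of $t$. The resulting statistic $F_t(\omega)$ is equivalent to the algorithm's observations. Its coefficients converge to those of a map $F$ with components
$$\langle A_jE^T,Z_1\rangle,\quad a_i^Tz,\qquad\langle EB_jE^T,Z_1^TZ_1\rangle,\quad 2z^TZ_1Ec_i .$$
The first two groups are linearly independent linear forms in $\omega$. The last two are linearly independent linear forms in $\omega^T\omega$. Call their spans $\mathcal M^0$ and $\mathcal N^0$.

The derivative of $F$ fails to be surjective at $\omega$ only if $A+2\omega B=0$ for a nonzero pair $(A,B)\in\mathcal M^0\times\mathcal N^0$. This is impossible when $q=0$.

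Otherwise $N_0\ge k+d_0$. For each $j$, the $j$-th columns of the matrices in $\mathcal M^0$ form a space of dimension at most $k$. The range of a generic $\omega$ meets each of these spaces only at zero. Then $A+2\omega B=0$ forces $\omega B=0$, so $B=0$ and $A=0$.

The loss in (a) is an integrable positive definite form in $(x',1)$, and the loss in (b) is one in $(x',\alpha,1)$. Neither form depends on $t$. By Lemma 9, it suffices to bound the Bayes risk given $F$.

Enlarge $\mathcal A(v)$ to a space $\mathcal S$ of dimension $s$, and $E\mathcal C(v)$ to a space $\mathcal V$ of dimension $\ell$. Then $F$ is a function of
$$Z_1\quad\text{and}\quad P_{\tilde{\mathcal S}}z,\qquad\text{where }\tilde{\mathcal S}=\mathcal S+Z_1\mathcal V .$$

**The remaining uncertainty.** We construct a $\sigma$-field $\mathcal G$ that determines these quantities and $\sigma$. Write the conditional total variance of $\phi$ given $\mathcal G$ as $\sigma^2K_\nu$. We show that, as $\nu\to\infty$, $K_\nu$ converges almost surely to a variable independent of $\sigma$ with the law of $K$.

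If $s<p$, then $\dim\tilde{\mathcal S}<\dim\mathcal U$, so some direction in $\mathcal U$ is orthogonal to $\tilde{\mathcal S}$. Let $\mathcal G$ reveal everything except that component of $\phi$. Then $K_\nu=\nu/\sigma^2\to\infty$.

Suppose $s\ge p$, and put $\mathcal U_0=Z_1\mathcal V\subset\mathcal U\cap\tilde{\mathcal S}$. Given $\mathcal U_0$, the space $\tilde{\mathcal S}\cap\mathcal U_0^\perp$ is fixed and almost surely has dimension $s$. The pair $(\mathcal U\cap\mathcal U_0^\perp,u)$ is uniformly distributed in the $N$-dimensional space $\mathcal U_0^\perp$. By rotation invariance and Lemma 7, the linear map
$$Tz=\arg\min_{x\in\mathcal U}\|P_{\tilde{\mathcal S}}(z-x)\|_2$$
is well defined, and $\|Tu\|_2^2$ has the law of $K$.

Let $\mathcal K=\tilde{\mathcal S}\cap\mathcal U^\perp$, the orthogonal complement of $P_{\tilde{\mathcal S}}\mathcal U$ in $\tilde{\mathcal S}$. The map $T$ is the identity on $\mathcal U$ and vanishes on $\mathcal K$, and
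$$P_{\tilde{\mathcal S}}z=P_{\tilde{\mathcal S}}Tz+\sigma P_{\mathcal K}u .$$
By symmetry we can generate $u$ as $P_{\mathcal K}u+\varsigma u'$, where $\varsigma$ is an independent fair sign. Put $b=\sigma Tu'$, so that $Tz=\phi+\varsigma b$.

Let $\mathcal G$ reveal $Z_1$, $\sigma$, $P_{\mathcal K}u$, $u'$, and $Tz$. The posterior weights of $\varsigma$ are proportional to $\exp(\varsigma\,b^TTz/\nu)$. Since $Tz/\nu\to0$,
$$K_\nu=\|Tu\|_2^2\,\mathrm{sech}^2(b^TTz/\nu)\longrightarrow\|Tu\|_2^2 .$$

**The Bayes risk.** Since $u\perp\mathcal U$, every $\mathcal G$-measurable $(x',\alpha)$ satisfies
$$\mathbb E\big[\|Z_1x'+\alpha z\|_2^2\mid\mathcal G\big]\ge\alpha^2\sigma^2(1+K_\nu).$$
Fatou's lemma gives (a). For (b), minimize over $\alpha$:
$$\min_\alpha\frac{(\alpha-1)^2+\alpha^2\sigma^2(1+K_\nu)}{\sigma^2/(1+\sigma^2)}=1+\frac{K_\nu}{1+\sigma^2(1+K_\nu)}=1+\psi\Big(\frac1{1+\sigma^2},K_\nu\Big).$$
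Another application of Fatou's lemma completes the proof. ∎

### B.3 Proofs of Theorems 1 and 2

For Theorem 1, apply Theorem 10(a) with $Z=[X,y]$, $x=(-\hat w,1)$, and $q=0$. Here $N=n$ and $p=d$, and the lower bound is $\mathbb EK$. Lemma 7, applied to the normalized residual, shows that the random orthonormal sketch attains it.

For Theorem 2, normalize $\|y\|_2=1$ and identify $y^\perp$ with $\mathbb R^{n-1}$. Take $X=ye^T+Z$, where the columns of $Z$ lie in $y^\perp$. Then $X^Ty=e$ is constant and $X^TX=ee^T+Z^TZ$. So the algorithm is of the kind considered in Theorem 10, with $N_0=n-1$ and $d_0=d$. Also,
$$nf(x)=(\alpha-1)^2+\|Zx\|_2^2,\qquad nf(w^\star)=\frac{\sigma^2}{1+\sigma^2},\qquad r=\frac1{1+\sigma^2}.$$
Apply Theorem 10(b) with a short interval around $\sqrt{1/r_0-1}$, and use the continuity of $\mathbb E\psi(r,K)$ in $r$. ∎

### B.4 Proof of Theorem 3

The estimator (2) minimizes $\|P_{\mathcal T}(Xw-y)\|_2^2+c\|P_{\mathcal S'}Xw\|_2^2$. In both this objective and the true one, minimizing over the first $\ell$ coordinates projects out the first $\ell$ columns of $X$.

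This leaves an LSR problem with $d-\ell$ features in dimension $n-\ell$. It has the same optimal value, and its $r$ is no larger. Since $\psi$ increases with $r$, we may assume $\ell=0$. We may also assume $\|y\|_2=1$ and $b=X^Ty\neq0$, because the estimator is exact when $b=0$.

Put $Z=X-yb^T$, so that $nf(w)=(b^Tw-1)^2+\|Zw\|_2^2$. Let $\lambda$ be the minimum of $\|Zv\|_2^2$ subject to $b^Tv=1$, attained at $v^\star$. Then
$$w^\star=rv^\star,\qquad r=\frac1{1+\lambda},\qquad nf(w^\star)=\frac\lambda{1+\lambda}.$$

Let $\hat v$ minimize $\|P_{\mathcal S'}Zv\|_2^2$ under the same constraint. This is a sketched least squares problem with $p$ free parameters in dimension $N$. By Lemma 7, its minimum is $\lambda(1-D)$, and $\|Z\hat v\|_2^2=\lambda(1+K)$. Hence
$$\hat w=\frac{\hat v}{1+\lambda J},\qquad J=c(1-D).\tag{4}$$

Write $\bar D=\mathbb ED$ and $\kappa_0=p/(s-p-1)$, so that $\kappa=\kappa_0\bar D$. Put $L=1+\mathbb E[K\mid D]=1+\kappa_0D$. Completing the square gives
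$$\mathbb E[\mathrm{err}(\hat w)\mid D]=\psi(r,\kappa_0D)+\frac{\lambda(1+\lambda)}{(1+\lambda J)^2}\cdot\frac{(L-J)^2}{1+\lambda L}.\tag{5}$$
By concavity, the first term has mean at most $\psi(r,\kappa)$.

For the second term, put $\zeta=(1-\bar D)/(1-D)$, so that $J=(1+\kappa)/\zeta$. Then
$$\frac{\lambda(1+\lambda)}{(1+\lambda J)^2}\le\frac1J+\frac1{J^2}\le\frac{\zeta+\zeta^2}{1+\kappa},\qquad \frac1{1+\lambda L}\le\frac{\psi(r,\kappa)}\kappa\max\Big\{1,\frac{\bar D}D\Big\},$$
and
$$L-J=\frac{1+\kappa_0}{1-\bar D}\,(D-\bar D).$$

Both parameters of the Beta law are at least $10$. Its moment formulas therefore bound $\mathbb E\zeta^8$, $\mathbb E(\bar D/D)^4$, and the kurtosis of $D$ by absolute constants. They also give $\mathrm{Var}\,D\le2\bar D(1-\bar D)^2/(s-p)$.

By Hölder's inequality, the mean of the second term of (5) is at most a constant times
$$\psi(r,\kappa)\frac{(1+\kappa_0)^2}{\kappa_0(1+\kappa_0\bar D)(s-p)}\le\frac{2\psi(r,\kappa)}{s-p}\Big(\frac1{\kappa_0}+\frac1{\bar D}\Big)\le2\delta\,\psi(r,\kappa).$$
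This proves the upper bound.

Finally,
$$\frac1{\mathbb E[1/K]}=\frac{(p-2)(N-s-2)}{(s-p+1)(N-p-2)}\ge(1-2\delta)\kappa .$$
Convexity in $1/K$ gives $\mathbb E\psi(r,K)\ge\psi(r,(1-2\delta)\kappa)\ge(1-2\delta)\psi(r,\kappa)$. ∎

## Appendix C. Sketched MRR from the Optimization Perspective: Proofs

### C.1 Proof of Theorem 4

The matrix inverted in $W^{\rm d}$ is $\hat H=H+Z^T(SS^T-I)Z$. Hence
$$W^{\rm d}-W^\star=-\hat H^{-1}Z^TU\Delta,\qquad\Delta=U^T(SS^T-I)B.$$
Let $\Gamma=\max\{1,\|(U^TSS^TU)^{-1}\|_2\}$. Then $\hat H\succeq H/\Gamma$, and $\|ZH^{-1/2}\|_2^2\le\|XH^{-1/2}\|_2^2=\beta$. Therefore
$$f(W^{\rm d})-f(W^\star)\le\tfrac\beta n\,\Gamma^2\|\Delta\|_F^2 .$$

Next, $\langle Y,XW^\star\rangle=\|H^{1/2}W^\star\|_F^2=r\|Y\|_F^2$. This gives $\|XW^\star\|_F^2\le\beta r\|Y\|_F^2$. By Cauchy–Schwarz it also gives $\|PXW^\star\|_F\ge r\|Y\|_F$. Thus
$$\|B\|_F^2=\|XW^\star\|_F^2-\|PXW^\star\|_F^2\le r(\beta-r)\,nf(0).$$
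Under the hypotheses of (a), $\Gamma\le2$, and the claim follows.

For Gaussian projection,
$$\mathbb E\|\Delta\|_F^2=\frac{d\|B\|_F^2+\|U^TB\|_F^2}s=\frac{d+1}s\|B\|_F^2 .$$
Each entry of $\Delta$ is a Gaussian polynomial of degree two, so by hypercontractivity its $L^4$ norm is at most three times its $L^2$ norm. Hence $(\mathbb E\|\Delta\|_F^4)^{1/2}\le9\,\mathbb E\|\Delta\|_F^2$.

We also have $\Gamma^2-1\le2\Gamma^2\|U^TSS^TU-I\|_2$. By (G2), $\mathbb E\Gamma^8=O(1)$. By (G1), the last factor has $L^4$ norm $O(\sqrt{d/s})$. So $\Gamma^2-1$ has $L^2$ norm $O(\sqrt{d/s})$, and Cauchy–Schwarz proves (b). ∎

### C.2 Proof of Lemma 11

Put $\epsilon=d/s$. We have $\mathbb E\|\theta\|_2^4=O(\epsilon^{3/2})$. Markov's inequality and (G1) give $\mathbb P(\mathcal E^c)=o(\epsilon)$, since $n\ge d/\epsilon$.

**Linearization.** Given $\theta$, a row of $X$ has covariance
$$\Sigma_\theta=\begin{pmatrix}I+\theta_1\theta_1^T+\theta_2\theta_2^T&h\\h^T&1\end{pmatrix},\qquad h=\sqrt{1-\varrho}\,\theta_1+\sqrt\varrho\,\theta_2 .$$
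Its covariance with the response is $(\theta_2,\sqrt\varrho)$. For $\|\theta\|_2\le1/10$,
$$(\Sigma_\theta+\gamma I)^{-1}=\beta_0I-\beta_0^2(\Sigma_\theta-I)+O(\|\theta\|_2^2)$$
in spectral norm. So the first $d-1$ coordinates of $w_\theta$ equal
$$\vartheta+O(\|\theta\|_2^2),\qquad\vartheta=a_1\theta_1+a_2\theta_2,$$
with an absolute implied constant.

**Posterior variance.** Reveal $y$, $u$, and the seed. The last column of $X$ is then known. The remaining observations are equivalent to
$$\Pi(G+u\theta_1^T+y\theta_2^T),$$
where $\Pi$ is an orthogonal projector on $\mathbb R^{n\times(d-1)}$ of rank at most $sd+d$. The projector depends on $y$ and the seed, but not on $u$.

The posterior of $\theta$ is Gaussian with covariance $(\nu^{-1}I+J)^{-1}$, where $J$ is the matrix of the quadratic form $\|\Pi(u\theta_1^T+y\theta_2^T)\|_F^2$. Three facts control $\mathbb EJ$:

- Its off-diagonal block vanishes, since $\mathbb Eu=0$.
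- Its first diagonal block has trace $\mathbb E\,\mathrm{tr}\,\Pi\le sd+d$, since $\mathbb Euu^T=I$.
- Its second diagonal block is at most $\mathbb E\|y\|_2^2\,I=nI$.

The matrix inverse is operator convex, and $\mathrm{tr}\,M^{-1}\ge(d-1)^2/\mathrm{tr}\,M$ for positive definite $M$ of order $d-1$. Hence every estimator $\hat\vartheta$ satisfies
$$\mathbb E\|\hat\vartheta-\vartheta\|_2^2\ge\frac{a_1^2(d-1)^2}{d/\nu+sd+d}+\frac{a_2^2(d-1)}{1/\nu+n}.\tag{6}$$
Since $1/\nu=o(s)$, this is the claimed bound. It is of order $\epsilon$.

**Restriction to $\mathcal E$.** Let $\hat\vartheta$ be the projection of the first $d-1$ coordinates of $\hat w$ onto the unit ball. The contribution of $\mathcal E^c$ to the left side of (6) is at most
$$2\,\mathbb P(\mathcal E^c)+2\big(\mathbb E\|\vartheta\|_2^4\,\mathbb P(\mathcal E^c)\big)^{1/2}=o(\epsilon).$$
On $\mathcal E$, the vector $\vartheta$ lies in the unit ball, so $\|\hat\vartheta-\vartheta\|_2\le\|\hat w-w_\theta\|_2+O(\|\theta\|_2^2)$. The last term has mean square $o(\epsilon)$. The triangle inequality in $L^2$ finishes the proof. ∎

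### C.3 Proof of Theorem 5

Rescaling $X$ reduces the claim to $\gamma=1/\beta_0-1$. It suffices to prove it eventually along every sequence with $d/s\to0$ and $s/n\to0$. Use (3) with $\varrho=r_0/\beta_0$. Implied constants depend only on $r_0$ and $\beta_0$.

On $\mathcal E$ we have
$$\beta=\beta_0+O(\eta),\qquad r=r_0+O(\eta),\qquad f(0)=1+O(\eta),$$
and
$$f(\hat w)-f(w^\star)\ge(\beta_0^{-1}-3\eta)\|\hat w-w^\star\|_2^2 .$$
Writing $x_i$ for the rows of $X$,
$$w^\star-w_\theta=(H/n)^{-1}\,\frac1n\sum_{i=1}^n\big[x_i(y_i-x_i^Tw_\theta)-\gamma w_\theta\big].$$
Given $\theta$ with $\|\theta\|_2\le\eta$, the summands are independent and centered, with second moment $O(d)$. Thus $\mathbb E[\|w^\star-w_\theta\|_2^2\mathbf 1_{\mathcal E}]=O(d/n)=o(d/s)$.

Lemma 11 now yields
$$\mathbb E\Big[\frac{f(\hat w)-f(w^\star)}{f(0)}\mathbf 1_{\mathcal E}\Big]\ge(1-O(\eta)-o(1))\,\frac{a_1^2}{\beta_0}\,\frac{(d-1)^2}{ds}.$$
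Here $a_1^2/\beta_0=\beta_0r_0(\beta_0-r_0)$. Some input in $\mathcal E$ has at least this expected error. Starting with a smaller $\eta$ gives the theorem. ∎

## Appendix D. The Statistical Perspective: Proof of Theorem 6

Normalize $\tau^2=\varrho$ and $\xi^2=1-\varrho$.

**Lower bound.** Use (3) with $\beta_0=1$. Given $\theta$, joint Gaussianity implies $y=Xw_\theta+\varepsilon$, where $\varepsilon$ has i.i.d. centered Gaussian entries and is independent of $X$.

Let $\mathcal E'\supset\mathcal E$ be the event that $\|\theta\|_2\le\eta$ and $\|\frac1nX^TX-\Sigma_\theta\|_2\le\eta$. It depends only on $(\theta,X)$, so conditioning on it does not change the law of the noise given $(\theta,X)$.

On $\mathcal E'$, the noise variance is $1-\varrho+O(\eta)$ and $\frac1n\|Xw_\theta\|_2^2=\varrho+O(\eta)$. After multiplying $y$ by a fixed factor $1-O(\eta)$, all these models belong to the class in the theorem. Also $\frac1nX^TX\succeq(1-3\eta)I$ on $\mathcal E'$. By Lemma 11, the minimax risk is at least
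$$(1-O(\eta)-o(1))\Big(\varrho(1-\varrho)\frac ds+(1-\varrho)^2\frac dn\Big).$$
Letting $\eta\to0$ gives the stated value.

**Upper bound.** Take $\ell=0$ in (2). Then $\delta\to0$, $\kappa\to0$, and $n\kappa=(1+o(1))d(n/s-1)$.

Put $a=\|Xw^\star\|_2^2$ and $b=\|y-Xw^\star\|_2^2$. Since $\psi(r,\kappa)\le r\kappa$, Theorem 3 gives
$$\mathbb E_{\mathcal S}\|X(\hat w-w^\star)\|_2^2\le(1+o(1))\,\kappa\,\frac{ab}{a+b}.\tag{7}$$
The function $ab/(a+b)$ is concave and increasing, while $\mathbb Ea\le n\tau^2+d\xi^2$ and $\mathbb Eb\le n\xi^2$. So the mean of (7) is at most $(1+o(1))n\kappa\varrho\xi^2$. In addition, $X(w^\star-w_0)=XX^\dagger\varepsilon$ has mean square at most $d\xi^2$.

It remains to bound the cross term. By (4) and the symmetry in Lemma 7, $\mathbb E_{\mathcal S}\hat w=\bar\alpha w^\star$ for a scalar $\bar\alpha$ depending on the data. Jensen's inequality and (7) give $(\bar\alpha-1)^2\le2\kappa$ eventually. The cross term is therefore at most
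$$2\sqrt{2\kappa}\ \mathbb E\Big|\langle Xw_0,\varepsilon\rangle+\|XX^\dagger\varepsilon\|_2^2\Big|=O\big(\sqrt{n\kappa}+d\sqrt\kappa\big)=o(d+n\kappa).$$
The last step uses $\sqrt{n\kappa}\le(d+n\kappa)/\sqrt d$. Adding the three terms and dividing by $n$ proves the theorem. ∎
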